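# How Much Privacy Destroys Communication? Exact Conditions for Independence of Irrelevant Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barton (2026) uses full-dimensional private noise in an agent's utility to rule out strategies that depend on payoff-irrelevant information. We characterize the distributions of continuous utilities that rule out such dependence in every lottery mechanism, on any compact metric outcome space. With finitely many outcomes, the condition is that total indifference and every delta-convex hypersurface of normalized utilities have probability zero. With infinitely many outcomes this is sufficient but not always necessary.

Full dimension is not needed. One private parameter with a density suffices on every compact metric outcome space, for a Baire-generic $C^1$ family of utilities. In contrast, if the family has a Lipschitz derivative, $k$ parameters with full support never suffice when there are at least $k+3$ outcomes. In quadratic cheap talk with an $N$-dimensional state and a continuum of messages, influential equilibria survive slight uncertainty about $k\le N-2$ parameters, for an open dense set of $C^2$ families. Finally, we bound a receiver's gain from small state dependence. The bound is exact to first order under money burning and lying costs, for a receiver who is indifferent under the prior.

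---

A sender who does not care about the state can reveal it only if he is indifferent between several messages. Chakraborty and Harbaugh (2010) and Lipnowski and Ravid (2020) show how much can be achieved with such indifference when the sender's utility is known. Barton (2026) argues that private preferences remove this possibility. This gives a foundation for a principle of Matsushima (1991), which for a single agent reads:

> **Independence of Irrelevant Information (III).** Whatever mechanism he faces, an optimizing agent almost surely chooses a lottery that does not depend on information irrelevant to his payoff.

Barton's main theorem gives a sufficient condition. With finitely many outcomes, the utility vector must have a density. With outcomes in $\mathbb R^n$, utility must contain $n$ private coefficients with a joint density. We ask what is actually needed. A natural guess is that it suffices for any two fixed alternatives to be tied with probability zero. This guess is wrong, even without commitment.

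**Example 1 (Cheap talk with a private direction).** Write $e_t=(\cos t,\sin t)$. The state $s$ is uniform on the unit circle. The receiver chooses $c$ in the unit disk to minimize the expectation of $|c-s|^2$. The sender has an independent uniform angle $\theta$ and utility
$$u(c,\theta)=|c|^2-\sigma\,(c\cdot e_\theta-1/\pi)^2,$$
where $\sigma>0$ may be arbitrarily small.

For $c\ne c'$, the difference $u(c,\theta)-u(c',\theta)$ is a trigonometric polynomial with nonzero first harmonic, so only finitely many types are indifferent. With countably many messages, the action therefore depends only on $\theta$, and must be $0$.

Now let the sender report the angle $t=\theta\pm\pi/4$, using the sign of $s\cdot e_{\theta+\pi/2}$. Given $t$, the two signs are equally likely, so the receiver chooses
$$\mathbb E[s\mid t]=\tfrac1\pi\big(e_{t+\pi/4}-e_{t+3\pi/4}\big)=\tfrac{\sqrt2}{\pi}e_t .$$
All these actions have the same norm, and both prescribed reports give $c\cdot e_\theta=1/\pi$. This is an equilibrium, and it lowers the receiver's loss by $2/\pi^2$ for every $\sigma$.

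Each type in the example is indifferent between a different pair of actions. Our results determine when this can be arranged.

1. **Characterization (Theorem 1).** On a compact metric outcome space, III holds if and only if any two disjoint compact convex menus of lotteries are tied with probability zero. This is equivalent to every committed receiver's gain from $\varepsilon$-optimal behaviour vanishing with $\varepsilon$, uniformly over mechanisms. For finitely many outcomes we identify the exceptional sets geometrically.
2. **One parameter is enough (Theorem 2).** A single private parameter with a density can enforce III on any such space. The derivative of utility in that parameter can have any prescribed concave modulus of continuity weaker than Lipschitz. This threshold is exact (Proposition 2).
3. **Small state dependence (Theorem 3).** A state-dependent bias of size $\varepsilon$ is worth at most $\varepsilon$ times an explicit constant, possibly infinite, that does not depend on the mechanism. With money burning, lying costs and a receiver indifferent under the prior, this constant is the exact marginal value, for every distribution of valuations.
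4. **Cheap talk (Theorem 4).** With quadratic receiver loss, an $N$-dimensional state and a continuum of messages, communication generically survives slight $C^2$ uncertainty about $k\le N-2$ parameters. The bound $N-2$ is sharp.

#### Related Literature

The closest work is Barton (2026). His theorem for finitely many outcomes follows from Theorem 1. His finite-dimensional statement needs a restriction on random mechanisms, as Example 2 shows; he imposes such a restriction in his Proposition 2(b), but not in his Theorem 1. Diehl and Kuzmics (2021) show that slight privacy can destroy the Chakraborty–Harbaugh equilibria, by ruling out indifference between fixed pairs of actions. Example 1 and Theorem 4 show that this reasoning does not extend to a continuum of messages. Chakraborty and Harbaugh themselves allow finitely many sender types, fewer than the dimension of the state. Steg et al. (2023) and Barton (2024) study which equilibria of finite games survive slight state dependence, whereas Theorem 3 bounds the gain from all mechanisms at once.

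The geometric part of Theorem 1 adapts Zajíček's (1979) description of the points where a convex function is not differentiable. Gigli (2011) uses that description for an analogous characterization in optimal transport. Zajíček's description is exact in every separable Banach space, but we show that for menus of lotteries it can fail to be exact once there are infinitely many outcomes. The absence of ties in finite menus is the regularity condition of Gul and Pesendorfer (2006). Cox (2020) gives sufficient conditions for a unique maximizer on finite-dimensional domains; the reduction to pairs of disjoint sets and the derivative criterion behind Theorem 4(b) appear there.

Theorem 2 uses a Weierstrass-type series and is related in spirit to Kohn's (1977) example on approximate differentiation. Theorem 3 uses implementation by convex functions (Rochet 1987) and moves a derivative onto the type distribution, as in Rochet and Choné (1998) and Abernethy et al. (2014).

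## 1 Base Model

The outcome space $X$ is a compact metric space with at least two points. Let $\mathbb U=\mathcal C(X)$ with the supremum norm, and give $\Delta X$ the weak topology. Write $\langle u,p\rangle=\int u\,dp$ and $\operatorname{osc}u=\max u-\min u$.

A designer commits to a **mechanism**, a Borel map from a standard Borel message space to $\Delta X$. The agent privately observes a state $s$ and a utility $u\in\mathbb U$ with Borel law $P$. He sends a possibly random message, which results in a lottery $p_s$. Strategies are measurable.

A **menu** is a nonempty compact convex set $\Gamma\subseteq\Delta X$. Its value function, optimal set and tie set are
$$h_\Gamma(u)=\max_{p\in\Gamma}\langle u,p\rangle,\qquad \Gamma(u)=\operatorname*{arg\,max}_{p\in\Gamma}\langle u,p\rangle,\qquad T_\Gamma=\{u:|\Gamma(u)|\ge2\}.$$
The function $h_\Gamma$ is convex and $1$-Lipschitz. The menu of a mechanism is the closed convex hull of its range. A strategy is **$\varepsilon$-optimal** if almost surely $\langle u,p_s\rangle\ge h_\Gamma(u)-\varepsilon$ for all $s$. It is **optimal** if this holds with $\varepsilon=0$.

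For $g\in\mathbb U$, let $W^\varepsilon_\Gamma(u;g)$ be the maximum of $\langle g,p-q\rangle$ over all $p,q\in\Gamma$ that are $\varepsilon$-optimal for $u$. Write $W_\Gamma=W^0_\Gamma$. These functions are upper semicontinuous in $u$. If $\mathcal G$ is a countable dense subset of the unit ball of $\mathbb U$, then
$$T_\Gamma=\bigcup_{g\in\mathcal G}\{u:W_\Gamma(u;g)>0\}.\tag{1}$$

**Definition 1.** The law $P$ **satisfies III** if $P(T_\Gamma)=0$ for every menu $\Gamma$.

In that case every optimal strategy in every mechanism almost surely gives the same lottery in all states. Otherwise the designer can offer a menu in which a positive mass of types has a segment of optimal lotteries, and these types can choose according to the state.

### 1.1 Model Extensions

**Actions and consequences.** In Barton's model $X=A\times C$, and the action $a$ yields the lottery $\delta_a\otimes\hat c(a)$. Distinct actions yield distinct lotteries. So III implies his conclusion that the action does not depend on the state.

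**Receivers.** A **receiver** consists of a finite state set $S$, a full-support prior $\mu$, and payoffs $r_s\in\mathbb U$. The state is independent of $u$, and the receiver commits to the mechanism. Put $\bar r=\sum_s\mu_sr_s$ and $g_s=r_s-\bar r$. Her **gain** is the left side of
$$\sum_s\mu_s\mathbb E\langle r_s,p_s\rangle-\max\bar r\ \le\ \sum_s\mu_s\mathbb E\langle g_s,p_s-p^0\rangle.\tag{2}$$
Here $p^0$ is any measurable selection from $\Gamma(u)$, and the inequality holds because $\sum_s\mu_sg_s=0$. Let $G(\varepsilon)\ge0$ be the supremum of her gain over all mechanisms and $\varepsilon$-optimal strategies.

**Parametric privacy.** A **$k$-parameter family**, $k\ge1$, is a map $u:\Theta\to\mathbb U$ on $\Theta=[-1,1]^k$, where $\theta\in\Theta$ is private. The family is $C^{1,1}$ if it has a Lipschitz derivative.

## 2 Abusing Indifference with Private Preferences

We first describe sets of types that can all be made indifferent by one menu. For $x\ne y$, consider the normalized utilities and their direction space,
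$$\mathbb U_{xy}=\{w:w(x)=1,\ w(y)=0\},\qquad E_{xy}=\{v:v(x)=v(y)=0\}.$$
For every $w\in\mathbb U_{xy}$,
$$\mathbb U=\operatorname{span}\{1,w\}\oplus E_{xy}.\tag{3}$$

**Definition 2.** A **delta-convex hypersurface** in $\mathbb U_{xy}$ is a set
$$H=\{e+z+(\varphi(z)-\psi(z))v:\ z\in Z\},$$
where $e\in\mathbb U_{xy}$, $E_{xy}=Z\oplus\mathbb Rv$ with $Z$ closed and $v\neq0$, and $\varphi,\psi:Z\to\mathbb R$ are convex and Lipschitz. The associated **sheet** is $\{aw+b:w\in H,\ a>0,\ b\in\mathbb R\}$.

A sheet consists of the utilities that represent the same preferences as some point of $H$.

**Proposition 1.** *Let $X$ be finite. Given countably many sheets, there is a menu whose tie set contains all of them and all constant utilities.*

*Proof.* Let $H$ be as in Definition 2. On $\mathbb U_{xy}$ define the convex Lipschitz function
$$F(e+z+tv)=\max\{t+\psi(z),\ \varphi(z)\}.$$
Both branches are active on $H$. So at each point of $H$, $F$ has two supporting affine functions, with slopes $1$ and $0$ in the direction $v$.

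By (3), every affine function on $\mathbb U_{xy}$ has the form $\langle\cdot,m\rangle$ for a unique signed measure $m$ of total mass zero. For an integer $R\ge1$, let $M_R$ be the set of those $m$ that support $F$ at some point of norm at most $R$. This set is bounded. If $\bar p$ is uniform on $X$, then $\bar p+\eta M_R\subseteq\Delta X$ for small $\eta>0$. Take the closed convex hull as a menu.

If $w\in H$ and $\|w\|\le R$, then $\langle w,m\rangle\le F(w)$ on $M_R$, with equality for at least two elements. Thus $w$ is in the tie set, and so are its positive affine transformations. Constant utilities are in the tie set of $\Delta X$.

We have obtained countably many menus $\Gamma_1,\Gamma_2,\dots$ whose tie sets cover the required set. The set $\Gamma=\sum_n2^{-n}\Gamma_n$ is a menu, since it is a continuous affine image of $\prod_n\Gamma_n$. It satisfies $\Gamma(u)=\sum_n2^{-n}\Gamma_n(u)$, so $T_\Gamma=\bigcup_nT_{\Gamma_n}$. ∎

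Away from changes of rank, a smooth family with few parameters lies locally in a sheet. This gives the next result, proved in the Appendix.

**Proposition 2.** *Let $u$ be a $C^{1,1}$ family with $k$ parameters, and let $X$ have at least $k+3$ points. There is a menu $\Gamma$ with $u(\theta)\in T_\Gamma$ for all $\theta$ in an open dense subset of $\Theta$. Hence III fails whenever $\theta$ has full support. If each $\theta\mapsto u(\theta)(x)$ is real-analytic, the subset can be taken to have full Lebesgue measure.*

### 2.1 Fragility

We begin with a simple test. Its line-by-line argument is classical; compare Aronszajn (1976).

**Proposition 3.** *Suppose $u=\tilde u+\lambda v$, where $\tilde u,v$ are random elements of $\mathbb U$ and the conditional law of $\lambda\in\mathbb R$ given $(\tilde u,v)$ is atomless. Then, for every menu, $W_\Gamma(u;v)=0$ almost surely.*

*Proof.* Fix $(\tilde u,v)$. For $p\in\Gamma(\tilde u+tv)$, the number $\langle v,p\rangle$ is a subgradient at $t$ of the convex function $t\mapsto h_\Gamma(\tilde u+tv)$. The subgradient is unique except at countably many $t$. ∎

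In particular, III holds for a uniformly convergent series $u=u^0+\sum_j\lambda_jv_j$ if $u^0,\lambda_1,\lambda_2,\dots$ are independent, the $\lambda_j$ are atomless, and the fixed functions $1,v_1,v_2,\dots$ span a dense subspace.

Barton's finite-dimensional condition is $u=\tilde u+\sum_{i\le n}\lambda_iv_i$, where $v:X\to\mathbb R^n$ is injective and $\lambda$ has a conditional density. For continuous $\tilde u$ and $v$, Proposition 3 shows that all optimal lotteries have the same mean of $v$. This gives his conclusion for deterministic mechanisms. For random mechanisms the conclusion can fail.

**Example 2.** Let $A=\{0,1\}$, $C=[-1,1]$ and $u(a,c)=\lambda_1c+\lambda_2(c^2+a)$, where $\lambda$ has a density. The map $(a,c)\mapsto(c,c^2+a)$ is injective. Let $\hat c(1)=\delta_0$ and $\hat c(0)=\frac12(\delta_{-1}+\delta_1)$. Both actions give every type the utility $\lambda_2$, so every strategy is optimal.

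**Theorem 1.** *Let $X$ be a compact metric space. For a Borel law $P$ on $\mathbb U$, the following are equivalent.*

*(a) $P$ satisfies III.*

*(b) $P\{h_\Gamma=h_{\Gamma'}\}=0$ for any two disjoint menus $\Gamma,\Gamma'$.*

*(c) Every receiver has $G(0)=0$.*

*(d) Every receiver has $G(\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

*They are implied by the following condition, and are equivalent to it when $X$ is finite.*

*(e) The constant utilities and every sheet have probability zero.*

*Moreover, the laws satisfying III form a dense $G_\delta$ set in the weak topology.*

*Proof.* **(a)⇔(b).** If disjoint menus have the same value at $u$, then $u$ is in the tie set of their convex hull. Conversely, let $u\in T_\Gamma$. By (1) there are $g\in\mathcal G$ and rationals $\alpha<\beta$ such that
$$\{p\in\Gamma:\langle g,p\rangle\le\alpha\}\quad\text{and}\quad\{p\in\Gamma:\langle g,p\rangle\ge\beta\}$$
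both meet $\Gamma(u)$. These are disjoint menus with equal value at $u$, and there are only countably many such pairs.

**A compactness step.** Define
$$I_g(P,\varepsilon)=\sup_\Gamma\int W^\varepsilon_\Gamma(u;g)\,dP(u).$$
We claim that $I_g$ is upper semicontinuous in $(P,\varepsilon)$. The menus form a compact metric space under the Hausdorff distance, and $h_\Gamma(u)$ is jointly continuous. If $(\varepsilon_n,\Gamma_n,u_n)\to(\varepsilon,\Gamma,u)$, any limit of $\varepsilon_n$-optimal lotteries is therefore $\varepsilon$-optimal in $\Gamma$. So $W$ is jointly upper semicontinuous in $(\varepsilon,\Gamma,u)$. It is also bounded.

Given $(P_n,\varepsilon_n)\to(P,\varepsilon)$, choose $\Gamma_n$ within $1/n$ of the supremum. Pass to a subsequence that realizes $\limsup I_g(P_n,\varepsilon_n)$ and along which $\Gamma_n$ converges. The portmanteau theorem, applied to $\delta_{\varepsilon_n}\otimes\delta_{\Gamma_n}\otimes P_n$, proves the claim.

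**(a)⇒(d)⇒(c).** By (2), $G(\varepsilon)\le\sum_s\mu_sI_{g_s}(P,\varepsilon)$. Under (a), $I_g(P,0)=0$ for all $g$, so the claim gives (d). Since $0\le G(0)\le G(\varepsilon)$, (c) follows.

**(c)⇒(a).** If $P(T_\Gamma)>0$, then $\mathbb EW_\Gamma(u;g)>0$ for some $g$. Take two equally likely states with $r_\pm=\pm g$, and offer $\Gamma$. By the measurable maximum theorem, there are measurable $p_\pm$ maximizing $\pm\langle g,\cdot\rangle$ over $\Gamma(u)$. They give the gain $\frac12\mathbb EW_\Gamma(u;g)>0$.

**(e)⇒(a).** This is Zajíček's argument, applied after normalization. Every nonconstant utility is a positive affine transformation of a point of $\mathbb U_{xy}$, for some $x,y$ in a fixed countable dense subset of $X$. So it suffices to cover $T_\Gamma\cap\mathbb U_{xy}$ by countably many delta-convex hypersurfaces.

Let $w\in\mathbb U_{xy}$ have distinct optimal lotteries $p,q$. Then $p-q$ annihilates $1$ and $w$, so by (3) it does not annihilate $E_{xy}$. Hence
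$$\langle v,q\rangle\le\alpha<\beta\le\langle v,p\rangle$$
for some rationals $\alpha,\beta$ and some $v$ in a fixed countable dense subset of $E_{xy}$. Fix $e\in\mathbb U_{xy}$ and, for each such $v$, a closed complement $Z$ of $\mathbb Rv$ in $E_{xy}$. Write $w=e+z+tv$. For $\tau\in\{\alpha,\beta\}$ put
$$\varphi_\tau(z')=\inf_{t'\in\mathbb R}\{h_\Gamma(e+z'+t'v)-\tau t'\}.$$
At $z'=z$ both infima are attained at $t'=t$, because $\alpha$ and $\beta$ lie between two subgradients. Each $\varphi_\tau$ is thus finite at one point, and hence finite, convex and $1$-Lipschitz on $Z$. Moreover,
$$t=\frac{\varphi_\alpha(z)-\varphi_\beta(z)}{\beta-\alpha}.$$
So $w$ lies on a hypersurface determined by $(v,\alpha,\beta)$.

For finite $X$, the implication (a)⇒(e) follows from Proposition 1.

**Genericity.** By (1), the laws satisfying III are $\bigcap_{g\in\mathcal G}\bigcap_n\{P:I_g(P,0)<1/n\}$, a countable intersection of open sets. For density, enumerate $\mathcal G=\{v_1,v_2,\dots\}$ and add $\sigma\sum_j2^{-j}\lambda_jv_j$ to $u$, with independent uniform $\lambda_j\in[0,1]$. The new law satisfies III by Proposition 3, and converges to $P$ as $\sigma\downarrow0$. ∎

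For finite $X$, sheets are Lebesgue-null, so Barton's density assumption implies (e). His genericity statement fixes a mechanism, whereas the one above covers all mechanisms at once. Example 3 in the Appendix shows that finiteness cannot be dropped from (a)⇒(e).

Proposition 2 might suggest that III requires more private parameters as the number of outcomes grows. This is true only for smooth families.

**Theorem 2.** *Let $X$ be a compact metric space. Let $\rho:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\rho(0)=0$ and $\rho(d)/d\to\infty$ as $d\downarrow0$.*

*(a) There is a $C^1$ curve $\xi:\mathbb R\to\mathbb U$, with $\|\xi'(t)-\xi'(t')\|\le4\pi^2\rho(|t-t'|)$, that has the following property. For every $k\ge1$, every $C^{1,1}$ family $u^0$ and every $\sigma\ne0$, the law of*
$$u(\theta)=u^0(\theta)+\sigma\xi(\theta_1)$$
*satisfies III whenever $\theta$ has a density.*

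*(b) For every $k\ge1$, the families that satisfy III under every density of $\theta$ form a dense $G_\delta$ subset of $C^1(\Theta;\mathbb U)$.*

For instance, $u^0$ may be any public utility, and $\xi$ may have an $\alpha$-Hölder derivative for every $\alpha<1$. By Proposition 2, a Lipschitz derivative is impossible once $X$ has four points.

*Proof.* **Construction.** Let $(v_n)$ list each element of $\mathcal G$ infinitely often. Choose positive integers $m_n$ such that $2m_n$ divides $m_{n+1}$ and the numbers $\kappa_n=2^{-n}\rho(1/m_n)/m_n$ satisfy
$$\kappa_nm_n^2\ \ge\ n\Big(1+\sum_{j<n}\kappa_jm_j^2\Big).\tag{4}$$
This can be done recursively, because $m\rho(1/m)\to\infty$. Set
$$\xi(t)=\sum_{n\ge1}\kappa_n\cos(2\pi m_nt)\,v_n .$$
Since $\sum_n\kappa_nm_n\le\rho(1)$, the series converges in $C^1$. With $d=|t-t'|$, concavity and monotonicity of $\rho$ give
$$\|\xi'(t)-\xi'(t')\|\le4\pi^2\sum_n2^{-n}\rho(1/m_n)\min\{1,m_nd\}\le4\pi^2\rho(d).$$

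**Second differences.** Fix a menu $\Gamma$ and the coordinates $\theta_2,\dots,\theta_k$. Write $\gamma(t)=u(t,\theta_2,\dots,\theta_k)$ and $V(t)=h_\Gamma(\gamma(t))$. Let $\delta_n=1/(2m_n)$ and
$$\Delta_nf(t)=f(t+\delta_n)+f(t-\delta_n)-2f(t).$$
The terms of $\xi$ with index $j>n$ have $\delta_n$ as a period, so $\Delta_n$ annihilates them. The terms with $j<n$, together with $u^0$, contribute $O\big(\delta_n^2(1+\sum_{j<n}\kappa_jm_j^2)\big)$. By (4), uniformly for $|t|\le1-\delta_n$,
$$\Delta_n\gamma(t)=4|\sigma|\kappa_n\,\chi_n(t)\,v_n+O(\kappa_n/n),\qquad \chi_n(t)=-\operatorname{sgn}(\sigma)\cos(2\pi m_nt).\tag{5}$$
The types $t\pm\delta_n$ can choose any lottery that is optimal for $t$. Therefore
$$\Delta_nV(t)\ \ge\ \max_{p\in\Gamma(\gamma(t))}\langle\Delta_n\gamma(t),p\rangle.\tag{6}$$
The integral of the left side telescopes. Since $V$ is Lipschitz,
$$\int_{-1+\delta_n}^{1-\delta_n}\Delta_nV\,dt=\Big(\int_{1-2\delta_n}^{1-\delta_n}-\int_{-1}^{-1+\delta_n}\Big)\big(V(t+\delta_n)-V(t)\big)\,dt=O(\delta_n^2)=O(\kappa_n/n).\tag{7}$$

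**Absence of ties.** Fix $g\in\mathcal G$. Let $b^+(t)$ and $b^-(t)$ be the maximum and minimum of $\langle g,\cdot\rangle$ on $\Gamma(\gamma(t))$. They are bounded and measurable, and
$$2\max_{p\in\Gamma(\gamma(t))}\chi_n\langle g,p\rangle=\chi_n(b^++b^-)+|\chi_n|(b^+-b^-).$$
Integrate (6), use (5) and (7), and divide by $\kappa_n$. Along the indices with $v_n=g$ we obtain
$$\int_{-1}^1\chi_n(b^++b^-)\,dt+\int_{-1}^1|\chi_n|(b^+-b^-)\,dt\ \le\ o(1).$$
Now $|\chi_n|\ge\chi_n^2=\frac12(1+\cos4\pi m_nt)$ and $b^+\ge b^-$. The Riemann–Lebesgue lemma gives $\frac12\int(b^+-b^-)\le0$. So $W_\Gamma(\gamma(t);g)=0$ for almost every $t$. Fubini's theorem and (1) prove (a).

For (b), note that III holds under every density if and only if it holds under the uniform one. The law of $u(\theta)$ for uniform $\theta$ depends continuously on the family, so the set in question is a $G_\delta$ by Theorem 1. It is dense by (a), since polynomial families are dense in $C^1(\Theta;\mathbb U)$. ∎

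### 2.2 The Value of Small Perturbations

Barton proposes to restore communication by giving the agent a small state-dependent bias, or by requiring only $\varepsilon$-optimality. Under III, Theorem 1(d) shows that the gain from either device vanishes with its size. We now find the rates.

Fix $x_0\in X$ and write $[u]=u-u(x_0)$. Define
$$D(g)=\sup_{t>0}\frac1t\,d_{TV}\big([u+tg],[u]\big)\in[0,\infty],$$
where $d_{TV}$ is the largest difference between the probabilities that the two laws assign to a Borel set.

For example, let $X$ be finite and let the differences $u(x)-u(x_0)$, $x\ne x_0$, be independent normal variables with variance $\sigma^2$. Then $D(g)=\|g-g(x_0)\|_2/(\sigma\sqrt{2\pi})$. If $u$ is a public utility on $[0,1]$ plus $\sigma$ times a Brownian motion, the Cameron–Martin formula gives $D(g)=\|g'\|_{L^2}/(\sigma\sqrt{2\pi})$ for absolutely continuous $g$.

The **money-burning model with lying cost $\varepsilon$** adds a lying cost, in the spirit of Kartik (2009), to Barton's leading example. There is a compact metric set $C$ of consequences and a private valuation $w\in\mathcal C(C)$ with an arbitrary law. Each message contains a claim $\hat s\in S$ and leads to a lottery over $c\in C$ and an amount $a\in[0,1]$ to be burnt. The agent receives $w(c)-a-\varepsilon\mathbf 1\{\hat s\ne s\}$, and the receiver receives $r_s(c)$. Let $L(\varepsilon)$ be the supremum of her gain over mechanisms and optimal strategies. Here $D$ is computed from the law of $w$.

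**Theorem 3.** *Fix a receiver and $\varepsilon>0$.*

*(a) Suppose the agent's utility in state $s$ is $u+b_s$, where $b_s\in\mathbb U$ is nonrandom and $\operatorname{osc}b_s\le\varepsilon$. In every mechanism, every optimal strategy gives a gain of at most $\varepsilon\sum_s\mu_sD(g_s)$.*

*(b) $G(\varepsilon)\le\sum_s\mu_s\sqrt{2\varepsilon\,D(g_s)\operatorname{osc}g_s}$.*

*(c) In the money-burning model, if $\bar r$ is constant, then*
$$\lim_{\varepsilon\downarrow0}\frac{L(\varepsilon)}{\varepsilon}=\sum_s\mu_sD(g_s)\in[0,\infty].$$

Part (a) requires no regularity of $b_s$ beyond continuity. It applies even when the laws of $u+b_s$ are mutually singular, so that the agent's preferences reveal the state.

*Proof.* For (a) and (b) we may assume that every $D(g_s)$ is finite. Fix a menu, write $h=h_\Gamma$, and let $D(g)<\infty$. The right derivative of $h$ in the direction $g$ is $h'(u;g)=\max_{p\in\Gamma(u)}\langle g,p\rangle$.

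For $b\in\mathbb U$, the function $f(u)=h(u+b)-h(u)$ depends only on $[u]$ and takes values in $[\min b,\max b]$. Hence $|\mathbb Ef(u+tg)-\mathbb Ef(u)|\le tD(g)\operatorname{osc}b$. Divide by $t$ and let $t\downarrow0$. Bounded convergence gives
$$\big|\mathbb Eh'(u+b;g)-\mathbb Eh'(u;g)\big|\le D(g)\operatorname{osc}b.\tag{8}$$
By convexity, $h'(u-tg;g)\le\min_{p\in\Gamma(u)}\langle g,p\rangle$ for $t>0$. Taking $b=-tg$ in (8) and letting $t\downarrow0$ shows that $W_\Gamma(u;g)=0$ almost surely. Thus $\langle g,p^0\rangle=h'(u;g)$ almost surely.

**(a)** Optimality gives $\langle g_s,p_s\rangle\le h'(u+b_s;g_s)$. Combine (2) and (8).

**(b)** If $p$ is $\varepsilon$-optimal and $t>0$, then
$$t\langle g,p\rangle\le\varepsilon+h(u+tg)-h(u)=\varepsilon+\int_0^th'(u+\tau g;g)\,d\tau .$$
By (8),
$$\mathbb E\langle g,p-p^0\rangle\le\frac\varepsilon t+\frac t2D(g)\operatorname{osc}g .$$
Take the infimum over $t$ and apply (2).

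**(c)** The upper bound is (a), with $X=C\times[0,1]\times S$ and $b_s=-\varepsilon\mathbf 1\{\hat s\ne s\}$.

For the lower bound, fix numbers $d_s<D(g_s)$. Let $c_0,c_1,\dots$ be distinct points forming a dense subset of $C$; the list is finite if $C$ is. Put
$$z=(w(c_i)-w(c_0))_{i=1}^n,\qquad \gamma_s=(g_s(c_i)-g_s(c_0))_{i=1}^n .$$
These coordinates, over all $n$, generate the $\sigma$-field of $[w]$. So there are $t_s>0$ and a common $n$ such that $d_{TV}(z+t_s\gamma_s,z)>t_sd_s$ for all $s$. By regularity of Borel measures, there are smooth compactly supported $f_s:\mathbb R^n\to[0,1]$ with $\mathbb E[f_s(z+t_s\gamma_s)-f_s(z)]>t_sd_s$. The average
$$F_s(z)=\frac1{t_s}\int_0^{t_s}f_s(z+\tau\gamma_s)\,d\tau$$
is again smooth, compactly supported and $[0,1]$-valued, and $\mathbb E[\gamma_s\cdot\nabla F_s(z)]>d_s$.

Choose $\eta>0$ with $\eta\log(n+1)\le\frac14$, and set
$$\Phi(z)=\eta\log\Big(1+\sum_{i=1}^ne^{z_i/\eta}\Big),\qquad \Phi_s=\Phi+\varepsilon F_s .$$
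The Hessian of $\Phi$ is positive definite, and its gradient lies in $\{q:q_i>0,\ \sum_iq_i<1\}$. Also $z\cdot\nabla\Phi-\Phi$ is $-\eta$ times the entropy of a distribution on $n+1$ points, so it lies in $[-\frac14,0]$. Since $F_s$ has compact support, for small $\varepsilon$ each $\Phi_s$ is convex, has gradient in the same set, and satisfies $|z\cdot\nabla\Phi_s-\Phi_s|\le\frac12$.

After the report $(\hat z,\hat s)$, choose $c_1,\dots,c_n$ with probabilities $\nabla\Phi_{\hat s}(\hat z)$, and $c_0$ otherwise. Burn the amount $\frac12+\hat z\cdot\nabla\Phi_{\hat s}(\hat z)-\Phi_{\hat s}(\hat z)$. Apart from the constant $w(c_0)-\frac12$, the agent obtains
$$\Phi_{\hat s}(\hat z)+(z-\hat z)\cdot\nabla\Phi_{\hat s}(\hat z)-\varepsilon\mathbf 1\{\hat s\ne s\}\ \le\ \Phi_{\hat s}(z)-\varepsilon\mathbf 1\{\hat s\ne s\}\ \le\ \Phi_s(z).$$
Truthful reporting attains this bound, so it is optimal. Because $\bar r$ is constant and $\sum_s\mu_sg_s=0$, the gain is
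$$\sum_s\mu_s\mathbb E[\gamma_s\cdot\nabla\Phi_s(z)]=\varepsilon\sum_s\mu_s\mathbb E[\gamma_s\cdot\nabla F_s(z)]>\varepsilon\sum_s\mu_sd_s .$$
Let $d_s\uparrow D(g_s)$. ∎

The rate and constant in (b) are also sharp. Let $C=\{0,1\}$, let $z=w(1)-w(0)$ be uniform on $[0,1]$, and let two equally likely states have $r_\pm(c)=\pm c$. With no lying cost, offer each probability $q$ of $c=1$ in exchange for burning $q^2/2$. Every $q$ within $\sqrt{2\varepsilon}$ of $z$ is $\varepsilon$-optimal. For $\varepsilon\le\frac12$, the extreme choices give the gain $\sqrt{2\varepsilon}-\varepsilon$, against the bound $\sqrt{2\varepsilon}$. So $\varepsilon$-optimality can be worth order $\sqrt\varepsilon$ where a nonrandom bias is worth only order $\varepsilon$.

## 3 Applications to Cheap Talk

Proposition 2 uses commitment and lotteries. We now show that smooth privacy can leave room for communication without either.

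### 3.1 Model of Cheap Talk

The state $s\in\mathbb R^N$ has a compactly supported prior $\mu$ with mean $0$ and nonsingular covariance matrix $Q$. Let $X$ be a closed ball containing its support. After a costless message, the receiver chooses $c\in X$ to minimize the expectation of $|c-s|^2$. She therefore chooses her posterior mean, and her gain is $\mathbb E|c|^2$.

The sender's utility is $u(c,\theta)$, where $u\in C^2(X\times\Theta)$ and $\theta$ is private and independent of $s$. A continuum of messages is available.

### 3.2 Influential Equilibria

**Theorem 4.**

*(a) Let $1\le k\le N-2$. For every $u$ in an open dense subset of $C^2(X\times\Theta)$ there are $R,\kappa>0$ such that, for every law of $\theta$ supported in $\{|\theta|\le R\}$, some perfect Bayesian equilibrium has gain at least $\kappa$.*

*(b) Let $k\ge N-1$. For every $u$ in a nonempty open subset of $C^2(X\times\Theta)$, all equilibria have gain zero whenever $\theta$ has a density.*

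*Proof.* Define
$$J_\theta(c)=\big(u(c,\theta),\nabla_\theta u(c,\theta)\big)\in\mathbb R^{k+1},\qquad B=\{c:|s\cdot Q^{-1}c|<1\text{ for all }s\in\operatorname{supp}\mu\}.$$
The set $B$ is an open neighbourhood of $0$. For $c\in B$, the measure $(1+s\cdot Q^{-1}c)\,\mu(ds)$ is a probability measure with mean $c$. In particular, $B\subseteq X$.

**(a)** Call $u$ *nondegenerate* if there are linearly independent $z_1,\dots,z_N\in B$ with $J_0(z_i)=J_0(0)$, such that the derivative of $J_0$ is surjective at $0,z_1,\dots,z_N$. By the implicit function theorem this is an open condition.

*Density.* Start with a polynomial $u$. Adding $f_0(c)+\sum_j\theta_jf_j(c)$ to $u$ adds $(f_0,\dots,f_k)$ to $J_0$, so we may perturb $J_0$ freely. A small linear perturbation makes its derivative surjective at $0$. Near $0$, its level set through $0$ is then a manifold of dimension $N-k-1\ge1$. Choose distinct nonzero points $z_1,\dots,z_N\in B$ on this manifold at which the derivative is surjective.

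Take smooth functions $\chi_i$ with disjoint supports that exclude $0$, such that $\chi_i=1$ near $z_i$. Move the $z_i$ slightly to linearly independent points $z_i'$, and add $\sum_i\chi_i\,(J_0(0)-J_0(z_i'))$ to $J_0$. The result is nondegenerate, and the perturbation tends to zero in $C^2$ as $z_i'\to z_i$.

*A simplex around the prior mean.* Let $u$ be nondegenerate. For small $t>0$, put $c_0=-t\sum_iz_i$ and $y=J_0(c_0)$. Surjectivity gives points $c_1,\dots,c_N$ with $J_0(c_i)=y$ and $c_i\to z_i$ as $t\downarrow0$. For small $t$ they are linearly independent, and $\sum_iz_i=\sum_i\beta_ic_i$ with all $\beta_i>0$. Hence
$$c_0+t\sum_{i\ge1}\beta_ic_i=0,$$
and $0$ is interior to the simplex with vertices $c_0,\dots,c_N$. Fix such a $t$, small enough that all vertices lie in $B$ and the derivative of $J_0$ is surjective at each.

*A simplex for every type.* Let $M$ bound the operator norm of $\nabla^2_\theta u$ on $X\times\Theta$. Write $y=(y_0,y')$ and define
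$$V(\theta)=y_0+y'\cdot\theta+\tfrac M2|\theta|^2 .$$
The implicit function theorem gives continuous maps $c_i(\theta)$ near $0$, with $c_i(0)=c_i$ and
$$J_\theta(c_i(\theta))=\big(V(\theta),\nabla V(\theta)\big),\qquad i=0,\dots,N.\tag{9}$$
Choose $R\in(0,1)$ so that, for $|\theta|\le R$, these points lie in $B$ and their simplex contains $0$ in its interior. Let $\lambda_i(\theta)>0$ be the barycentric coordinates of $0$.

*The equilibrium.* Messages are pairs $(\hat\theta,i)$ with $|\hat\theta|\le R$. In state $s$, type $\theta$ sends $(\theta,i)$ with probability
$$\lambda_i(\theta)\big(1+s\cdot Q^{-1}c_i(\theta)\big).$$
These numbers are positive, and they sum to one because $\sum_i\lambda_ic_i=0$. After any message $(\hat\theta,i)$, the receiver believes that the type is $\hat\theta$ and that the state has law $(1+s\cdot Q^{-1}c_i(\hat\theta))\,\mu(ds)$. This agrees with Bayes' rule, and her best response is $c_i(\hat\theta)$.

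By Taylor's theorem and (9),
$$u(c_i(\hat\theta),\theta)\le V(\hat\theta)+\nabla V(\hat\theta)\cdot(\theta-\hat\theta)+\tfrac M2|\theta-\hat\theta|^2=V(\theta).$$
Equality holds for every $i$ when $\hat\theta=\theta$, so the sender's strategy is optimal. The gain conditional on $\theta$ is $\sum_i\lambda_i(\theta)|c_i(\theta)|^2$. It is continuous and positive on $\{|\theta|\le R\}$, and we take $\kappa$ to be its minimum.

**(b)** For $u=c_N+\sum_{j<N}\theta_jc_j$, where subscripts now denote coordinates, there is $\eta>0$ with $|J_\theta(c)-J_\theta(c')|\ge\eta|c-c'|$ for all $\theta,c,c'$. Since $X$ is convex, the same holds with $\eta/2$ throughout a $C^2$ neighbourhood of this $u$.

Take a utility in that neighbourhood and any equilibrium. Let $V(\theta)$ be the maximum of $u(\cdot,\theta)$ over the closure of the set of actions that messages induce. This function is Lipschitz, hence differentiable almost everywhere. At an interior point of differentiability, every maximizer satisfies $J_\theta(c)=(V(\theta),\nabla V(\theta))$, so the maximizer is unique. The action is therefore almost surely a function of $\theta$, and $c=\mathbb E[s\mid c]=0$. ∎

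The strategies in (a) do not depend on the law of $\theta$. As that law concentrates at $0$, the outcome converges to an influential equilibrium outcome of the game with public utility $u(\cdot,0)$.

The continuum of messages matters. Add $\sigma\sum_jc_j\theta_1^{d+j}$ to a nondegenerate polynomial $u$ of degree $d$, with $\sigma\ne0$ small. The result is still nondegenerate, but any two actions are tied only on a null set of types. If $\theta$ has a density, every equilibrium with countably many messages then has gain zero.

Smoothness matters as well. Add $\sigma\xi(\theta_1)$ from Theorem 2 to any of these utilities. If $\theta$ has a density, then for every $\sigma\ne0$ no optimal strategy makes the lottery over actions depend on the state, even when the receiver can commit.

## References

Abernethy, J., C. Lee, A. Sinha and A. Tewari (2014). Online linear optimization via smoothing. *Proceedings of the 27th Conference on Learning Theory*.

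Aronszajn, N. (1976). Differentiability of Lipschitzian mappings between Banach spaces. *Studia Mathematica* 57, 147–190.

Barton, A. (2024). Robust communication between parties with nearly independent preferences. arXiv:2403.13983.

Barton, A. (2026). Purification and perturbations of communication and repeated games. arXiv preprint, February 2026.

Chakraborty, A. and R. Harbaugh (2010). Persuasion by cheap talk. *American Economic Review* 100, 2361–2382.

Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Annals of Statistics* 48. arXiv:1803.02415.

Diehl, C. and C. Kuzmics (2021). The (non-)robustness of influential cheap talk equilibria when the sender's preferences are state independent. *International Journal of Game Theory* 50, 911–925.

Gigli, N. (2011). On the inverse implication of Brenier–McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. *Methods and Applications of Analysis* 18, 127–158.

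Gul, F. and W. Pesendorfer (2006). Random expected utility. *Econometrica* 74, 121–146.

Kartik, N. (2009). Strategic communication with lying costs. *Review of Economic Studies* 76, 1359–1395.

Kohn, R. V. (1977). An example concerning approximate differentiation. *Indiana University Mathematics Journal* 26, 393–397.

Lipnowski, E. and D. Ravid (2020). Cheap talk with transparent motives. *Econometrica* 88, 1631–1660.

Matsushima, H. (1991). On the theory of repeated games with private information. Part I: Anti-folk theorem without communication. *Economics Letters* 35, 253–256.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 191–200.

Rochet, J.-C. and P. Choné (1998). Ironing, sweeping, and multidimensional screening. *Econometrica* 66, 783–826.

Steg, J.-H., E. Garashli, M. Greinecker and C. Kuzmics (2023). Robust equilibria in cheap-talk games with fairly transparent motives. arXiv:2309.04193.

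Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Mathematical Journal* 29, 340–348.

## Appendix A: Proofs

*Proof of Proposition 2.* A menu on a finite subset of $X$ is also a menu on $X$, so we may assume $|X|=k+3$. We work in the interior of $\Theta$. Let $O_0$ be the interior of the set where $u(\theta)$ is constant, and let $O_{xy}=\{\theta:u(\theta)(x)>u(\theta)(y)\}$. The union of these open sets is dense.

On $O_{xy}$, normalizing $u(\theta)$ gives a locally $C^{1,1}$ map $F$ into $\mathbb U_{xy}\cong\mathbb R^{k+1}$. The rank of its derivative is integer-valued, bounded and lower semicontinuous. It is therefore locally constant on an open dense subset $O'_{xy}$ of $O_{xy}$.

Fix a point of $O'_{xy}$, and let $\ell\le k$ be the rank near it. After reordering coordinates,
$$\theta\mapsto(F_1(\theta),\dots,F_\ell(\theta),\theta_{\ell+1},\dots,\theta_k)$$
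is a local $C^{1,1}$ diffeomorphism. Since the rank is $\ell$, the map $F$ does not depend on the last $k-\ell$ of these new coordinates. So locally $F_{k+1}=f(F_1,\dots,F_\ell)$ for a $C^{1,1}$ function $f$, which is constant if $\ell=0$.

Regard $f$ as a function on a small ball in $\mathbb R^k$. For large $M$, both $f+M|z|^2$ and $M|z|^2$ are convex and Lipschitz on that ball, and they extend to convex Lipschitz functions on $\mathbb R^k$. Thus $u$ maps a neighbourhood of the chosen point into a sheet. Countably many such neighbourhoods cover $\bigcup_{x,y}O'_{xy}$. Proposition 1 now gives one menu that ties every type in the open dense set $O_0\cup\bigcup_{x,y}O'_{xy}$.

In the analytic case, the set where $u(\theta)$ is constant is either everything or null. On each component of $O_{xy}$, the rank is maximal, and hence locally constant, outside the zero set of a nonzero analytic minor. That zero set is null. ∎

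**Example 3 (III on a single sheet).** Let $X$ consist of $[0,1]$ and three isolated points $x,y,o$. Let $\theta,\lambda_0,\lambda_1,\dots$ be independent and uniform on $[0,1]$. Put $\zeta(t)=\sum_{j\ge0}4^{-j}\lambda_jt^j$ and
$$u(t)=|t-\theta|+\zeta(t)\ \ \text{on }[0,1],\qquad u(o)=\zeta(\theta),\qquad u(x)=1,\qquad u(y)=0 .$$
Since $|\zeta'|\le4/9$, we have $u(o)=\min_{[0,1]}u$. The minimum is a concave Lipschitz functional, so $u$ always lies on one delta-convex hypersurface of $\mathbb U_{xy}$. Condition (e) fails, but we show that III holds.

Fix a menu $\Gamma$. Apply Proposition 3 to each coefficient $4^{-j}\lambda_j$. The corresponding direction equals $t^j$ on $[0,1]$, equals $\theta^j$ at $o$, and vanishes at $x$ and $y$. Almost surely, every difference $m=p-q$ of optimal lotteries then satisfies
$$\int_{[0,1]}t^j\,dm+m(\{o\})\,\theta^j=0\qquad\text{for all }j\ge0 .$$
Polynomials are dense in $\mathcal C([0,1])$, so $m|_{[0,1]}=-m(\{o\})\,\delta_\theta$.

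Next fix $(\lambda_j)$ and write $u_\theta$ for the utility. The function $V(\theta)=h_\Gamma(u_\theta)$ is Lipschitz, hence differentiable at almost every $\theta\in(0,1)$. At such a point take $p\in\Gamma(u_\theta)$. The function $\theta'\mapsto\langle u_{\theta'},p\rangle$ touches $V$ from below at $\theta$, so its right derivative there is at most its left derivative. But the right derivative exceeds the left by exactly $2p(\{\theta\})$. Hence no optimal lottery has an atom at $\theta$.

It follows that, almost surely, $m(\{o\})=0$ and $m$ is supported on $\{x,y\}$. Finally, $m(\{x\})=\langle u,m\rangle=0$ and $m$ has total mass zero, so $m=0$. Thus $P(T_\Gamma)=0$. ∎
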